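# Trading Optimizer Calls for Samples in Probably Approximately Optimal Query Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Probably approximately optimal query optimization (PAO) asks for a plan whose cost is within factor $\alpha$ of the optimum with probability $\delta$, when $m$ predicate selectivities can only be sampled. Trummer and Koch take a generic approach: the standard optimizer is a black box, and the guarantee is meant to hold for all continuous, monotone cost models. We determine how many samples generic algorithms need with $Q\ge2$ optimizer calls, for $\delta\ge0.9$ and in two asymptotic regimes. Our algorithms keep to their budgets with probability tending to one.

First, let $\alpha\to1$. For every such cost model with finitely many plans, and almost every selectivity vector at which the optimal cost has nonzero gradient, we give the optimal number of samples up to an absolute constant factor. Second, let $m\to\infty$ with $\alpha,\delta$ fixed and $\ln Q=o(m)$. If all selectivities are at least a constant $a$ and cost grows at most linearly in each of them, the worst-case number of samples is
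$$(2+o(1))\,\frac{1-a}{a}\cdot\frac{m^3}{\ln^2\alpha}\,\ln\frac{m}{\ln Q}.$$
In this regime, two calls suffice to reduce the bound of Trummer and Koch to an $a(1-a)$ fraction. No generic algorithm improves the leading constant further with $\exp(m^{o(1)})$ calls.

## 1. Introduction

An optimizer that cannot interpret a predicate has to estimate its selectivity by sampling. Trummer and Koch [1] formalize this situation as PAO. Their algorithm samples until the true selectivities probably lie in a *near-optimality cube*. This is a cube in which the cost of a candidate plan at the upper corner is at most $\alpha$ times the optimal cost at the lower corner. For $m$ predicates of selectivity $a$, and under a sensitivity assumption, they derive the sample bound
$$N_{\rm TK}=\frac{m\ln\big(2/(1-\delta^{1/m})\big)}{2a^2(1-\alpha^{-1/(2m)})^2}\sim\frac{2m^3\ln m}{a^2\ln^2\alpha}\qquad(m\to\infty).\tag{1}$$
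They also study the tradeoff between samples and optimizer calls, but prove no lower bound.

The cube test looks wasteful. It lets all estimation errors point in the same direction, and it compares costs at two different selectivity vectors. It demands many samples even if one plan is far better than all others. Could a different algorithm avoid that effort, at least on easy queries? How many samples does an additional optimizer call save?

We show that much of the effort is unavoidable. An algorithm that sees plans only through the optimizer must exclude a cheaper plan that it has never been shown. To do so, it must call the optimizer at a vector that lies *below the true selectivities in every coordinate* and still has nearly the same optimal cost. Its $Q$ calls are thus $Q$ guesses at a tight lower confidence bound. We reduce this guessing problem to covering a Gaussian distribution by $Q$ translates of a simplex. The resulting lower bound is matched, up to a constant factor, by applying the cube test to several cubes.

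We obtain the following results for $\delta\ge0.9$.

- **A tradeoff for each query.** As $\alpha\to1$, the number of samples is $\Theta(H/\ln^2\alpha)$, where $H$ is given by formula (2) and the constants are absolute. The upper bound holds wherever the cost functions are differentiable and the optimal cost has nonzero gradient (Theorem 1). The lower bound holds at almost all such vectors, infinitely often along any sequence $\alpha\to1$ (Theorem 3).
- **The sharp form of (1).** We find the exact worst-case leading constant for $m\to\infty$ and $\ln Q=o(m)$, when selectivities are at least $a$ and cost grows at most linearly in each (Theorems 2 and 5). The lower bound also applies to algorithms that rely on the sensitivity assumption of [1].
- **The value of bounded cost growth.** Suppose that the algorithm is promised a growth bound in each selectivity, and that the optimal cost grows at no more than half the promised rate. In the setting of the first result, the promise saves at most a factor $O(\ln(m/(1-\delta)))$ (Theorem 4).

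Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the algorithm and Section 5 proves the bounds. Section 6 evaluates them on examples.

## 2. Related Work

The problem and the cube approach come from Trummer and Koch [1]. They trace the two-corner test to Chaudhuri and Narasayya [2] and Bizarro et al. [3]. We know of no earlier lower bound for PAO.

Dutt et al. [4] reduce the number of optimizer calls in parametric query optimization by re-costing plans and assuming bounded cost growth. Karthik et al. [5] use concavity for a similar purpose in robust query processing. Neither work trades calls against samples. Our model makes re-costing free, and Theorem 4 addresses bounded growth.

Combinatorial pure exploration also selects a decision by sampling unknown means. The lower bounds of Chen et al. [6] and Huang et al. [7] concern a known set of decisions and depend on the distance to a competing decision. In our scenario the plan space is hidden and calls are limited. Our bounds remain positive when there is only one plan.

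Certified Lipschitz optimization [8, 9] obtains lower bounds for each instance by hiding a perturbation where the algorithm has not looked. Lemma 4 uses the same idea. The difference is that our algorithm must also learn, from samples, where it has to look.

List estimation [10, 11] scores the best of several estimates and relates the problem to quantizing the posterior. We use that connection as well. Our covering problem is one-sided, the algorithm chooses the variances through its sample allocation, and we need constants that are uniform in dimension, list size and confidence.

Several other ingredients are classical. The factor $Q^{-2/m}$ is familiar from quantization [12]. The level $\lambda$ below imitates reverse water-filling [13], and inequality (4) is a standard exponential bound from rate-distortion theory. Lower bounds that hold for almost every parameter follow Le Cam's treatment of superefficiency [14].

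## 3. Model and Assumptions

A query has $m$ predicates with unknown selectivity vector $t\in(0,1)^m$. A sample of predicate $i$ is an independent bit with mean $t_i$. We write $s\preceq s'$ for the coordinatewise order.

A *cost model* is a finite, ordered set of plans. Each plan $p$ has a cost function $C(p,\cdot)$ on $[0,1]^m$ that is continuous, monotone, and positive on $(0,1]^m$. The optimal cost is $f(s)=\min_pC(p,s)$. The call BestPlan$(s)$ returns the first plan that is optimal at $s$, together with its entire cost function.

An algorithm may be randomized and adaptive, and its computation is free. It learns about plans only through calls. It must stop with probability one and return a plan that it has seen. It is *correct* on a cost model if, for every $t$ and $\alpha>1$, its plan satisfies $C(p,t)\le\alpha f(t)$ with probability at least $\delta$. It is *generic* if it is correct on all cost models. Our lower bounds do not concern algorithms that inspect the optimizer's plan space.

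A run *meets the budget* $(Q,N)$ if it makes at most $Q$ calls and takes at most $N$ samples. Throughout, $Q\ge2$ is an integer, $0.9\le\delta<1$, and
$$\epsilon=\ln\alpha,\qquad\eta=1-\delta,\qquad L=\ln(1/\eta).$$

Some results use growth conditions. The *maximal sensitivity assumption* (MSA) of [1] is $C(p,\rho s)\le\rho^mC(p,s)$ for $\rho\ge1$; we use its global form. A cost model has *growth exponent* $\beta$ if multiplying a single selectivity by $\rho\ge1$ multiplies each plan's cost by at most $\rho^\beta$. Then $f$ has the same property. Growth exponent 1 implies MSA. It holds, for instance, for the sum of intermediate result sizes under independent predicates.

A coordinatewise monotone function on an open box is Fréchet differentiable almost everywhere [15]. We call $t$ *regular* if $f$ and all plan costs are differentiable at $t$ and $g=\nabla\ln f(t)$ is nonzero. For regular $t$, put $\sigma_i=\sqrt{t_i(1-t_i)}$ and $\gamma_i=g_i\sigma_i$. Let $\lambda>0$ be the unique number with
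$$\prod_i(1+x_i)^{3/2}=Q,\qquad\text{where }x_i=\gamma_i^{2/3}/\lambda .$$
Set $u_i=x_i/(1+x_i)$ and $\ell_i=\ln(e/u_i)$, and define
$$k=\sum_iu_i,\qquad\Lambda=\sum_iu_i\ell_i^{1/3},\qquad H=\lambda^3\big(\Lambda^3+k^2L\big).\tag{2}$$
Terms with $u_i=0$ count as zero. One can read $k$ as the effective number of predicates over which the calls are spread.

The quantity $H$ is continuous in $\gamma\ne0$. We will use $u_i\le u_i\ell_i^{1/3}\le1$ and
$$\Lambda\ge k\ge1-\prod_i(1-u_i)=1-Q^{-2/3}>1/3 .$$

## 4. Algorithm

Section 4.1 gives the main algorithm, which tests one plan on several regions. Section 4.2 constructs the regions, and Section 4.3 describes two sampling schemes.

### 4.1 Main Algorithm

Suppose that $n_i$ samples of predicate $i$ have mean $\hat t_i$. The *scores* of a selectivity vector $s$ are
$$Z_i(s)=\operatorname{sign}(s_i-\hat t_i)\sqrt{2n_i\,\mathrm{kl}(\hat t_i,s_i)},$$
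where kl is the Bernoulli relative entropy. The scores of $t$ are independent. By the Chernoff–Hoeffding bound [16], they satisfy
$$\Pr(|Z_i|>z)\le2e^{-z^2/2}\qquad(z\ge0).\tag{3}$$
A *cover* is a family of compact subsets of $\mathbb R^m$, called *cells*. Their union must contain every random vector with independent coordinates satisfying (3) with probability at least $1-\eta/2$.

**Algorithm 1.**

1. Choose sample sizes $n_i$ and a cover with at most $Q-1$ cells.
2. Take $n_i$ fresh samples of each predicate $i$.
3. Let $p$ be the candidate plan, which the sampling scheme obtains with one call.
4. For each cell $D$ whose region $S=\{s:Z(s)\in D\}$ is nonempty, let $lb$ be the coordinatewise minimum of $S$. Call BestPlan$(lb)$ and test whether $\max_{s\in S}C(p,s)\le\alpha f(lb)$.
5. Return $p$ if all tests pass. Otherwise run the fallback.

If $D$ is a box, then $S$ is a cube and step 4 is exactly the test of [1].

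In round $r=1,2,\dots$, the fallback takes $2^r$ fresh samples per predicate. It forms the cube of half-width $\sqrt{\ln(2^{r+2}m/\eta)/2^{r+1}}$ around their means, clipped to $[0,1]^m$. It returns the best plan for the means if that plan passes the test on this cube.

**Lemma 1.** *Algorithm 1 is generic.*

*Proof.* If a region contains $t$ and passes its test, then $C(p,t)\le\alpha f(lb)\le\alpha f(t)$. The cover is chosen before the samples of step 2, so all regions miss $t$ with probability at most $\eta/2$. By Hoeffding's inequality, the fallback cube of round $r$ misses $t$ with probability at most $\eta/2^{r+1}$. These probabilities sum to at most $\eta$.

The fallback cubes converge to $t$ almost surely. There are finitely many plans, all continuous and positive at $t$, so the tested cost ratio tends to 1. Hence the fallback stops. ∎

### 4.2 Constructing Covers

A single cube must be wide enough for the largest estimation error. With several cubes, we can guess which blocks of predicates contain the large errors.

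Choose $\omega_i\in(0,1]$ and a partition of the predicates into $d$ blocks. Put
$$z_i=\sqrt{2\ln(2/\omega_i)},\qquad R^2=4\Big(\sum_i\omega_i+\ln\frac4\eta\Big),\qquad h=\frac{2R}{\sqrt d}.$$
For each assignment of nonnegative integers $j_B$ to the blocks with $\sum_Bj_B\le d-1$, form the *block box*
$$\{Z:\ |Z_i|\le z_i+h(j_B+1)\text{ for all blocks }B\text{ and all }i\in B\}.$$
Note that $\sum_B(j_B+1)\le2d$.

**Lemma 2.** *There are at most $4^{d-1}$ block boxes. A vector with independent coordinates satisfying (3) lies in one of them with probability at least $1-\eta/4$.*

*Proof.* The number of boxes is $\binom{2d-1}{d}\le4^{d-1}$. Let $y_i=\max(0,|Z_i|-z_i)$. By (3), $\Pr(y_i>y)\le\omega_ie^{-y^2/2}$ for $y\ge0$, so $\mathbb Ee^{y_i^2/4}\le1+\omega_i$. Markov's inequality gives $\sum_iy_i^2\le R^2$ with probability at least $1-\eta/4$.

In that case take $j_B=\lfloor\max_{i\in B}y_i/h\rfloor$. By Cauchy–Schwarz, the integer $\sum_Bj_B$ is at most $\sqrt d\,R/h=d/2$, and hence at most $d-1$. The corresponding box contains $Z$. ∎

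We can also cut the boxes along the predicates to which cost is most sensitive. The next lemma combines both uses of the call budget.

**Lemma 3.** *For every nonnegative $\gamma\ne0$, there are weights $\nu_i\ge H/m$ with $\sum_i\nu_i=O(H)$ and a cover by at most $Q-1$ boxes, such that the side lengths $w_i$ of each box satisfy*
$$\sum_i\gamma_iw_i/\sqrt{\nu_i}\le1/2.$$
*The implied constant is absolute. All boxes lie in a bounded set that depends only on $m$ and $\eta$.*

*Proof.* Give predicate $i$ mass $u_i$. Starting from singletons, merge two blocks whenever their joint mass is at most 4. At the end, at most one block has mass 2 or less, so $d\le1+k/2$.

Form the block boxes with $\omega_i=\max(u_i,1/m)$. They are bounded in terms of $m$ and $\eta$. Cut each of them into $M_i=\lfloor(1+x_i/2)^{3/2}\rfloor$ equal parts along every coordinate $i$. Since $1+x_i/2=(1+x_i)(1-u_i/2)$, the number of resulting boxes is at most
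$$4^{k/2}\,Q\,e^{-3k/4}<Q.$$

We have $M_i\ge(1+x_i)^{3/2}/6$ and $\gamma_i=(\lambda u_i)^{3/2}(1+x_i)^{3/2}$. Also $z_i\le\sqrt{2\ell_i}$. Thus, for $i\in B$,
$$\gamma_iw_i\le12(\lambda u_i)^{3/2}\big(\sqrt{2\ell_i}+h(j_B+1)\big).$$
Choose $\nu_i=H/m+420^2\lambda^3u_i(\Lambda^2\ell_i^{1/3}+dR^2)$. Then
$$\sum_i\frac{\gamma_iw_i}{\sqrt{\nu_i}}\le\frac{12\sqrt2}{420\,\Lambda}\sum_iu_i\ell_i^{1/3}+\frac{12h}{420\sqrt d\,R}\sum_B4(j_B+1)\le\frac{17+192}{420}<\frac12.$$
Finally, $k>1/3$ gives $d=O(k)$ and $R^2=O(k+L)$. Hence $\sum_i\nu_i=H+O(\lambda^3(\Lambda^3+kdR^2))=O(H)$. ∎

### 4.3 Sampling Schemes

The *gradient scheme* first takes $\lceil1/\epsilon\rceil$ pilot samples per predicate, with means $\tilde t$. Its candidate is $p=$ BestPlan$(\tilde t)$. With $e_i$ the $i$-th unit vector, it estimates $\gamma$ by
$$\tilde\gamma_i=\sqrt{\tilde t_i(1-\tilde t_i)}\;\epsilon^{-1/4}\ln\frac{C(p,\tilde t+\epsilon^{1/4}e_i)}{C(p,\tilde t)}.$$
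It applies Lemma 3 to $\tilde\gamma$ and sets $n_i=\lceil\nu_i/\epsilon^2\rceil$. If $\tilde\gamma$ is undefined or zero, it goes directly to the fallback.

The *uniform scheme* is meant for large $m$ and $\ln Q=o(m)$. It has parameters $a\in(0,1)$ and $\kappa>0$, which do not affect correctness. It uses $d=1+\lfloor\log_4(Q-1)\rfloor$ blocks of size at most $2m/d$, and $\omega_i=d/m$. All $z_i$ then equal $z=\sqrt{2\ln(2m/d)}$.

Its cells are the block boxes intersected with the ball $\|Z\|_2^2\le4(m\ln3+\ln(4/\eta))$. By (3), $\mathbb Ee^{Z_i^2/4}\le3$, so the ball is missed with probability at most $\eta/4$. The cells therefore form a cover. The scheme sets
$$n_i=\Big\lceil(1+\kappa)\frac{1-a}{a}\cdot\frac{m^2z^2}{\epsilon^2}\Big\rceil$$
and uses the candidate $p=$ BestPlan$(\hat t)$.

## 5. Formal Analysis

We first bound the cost of the two schemes. We then reduce arbitrary algorithms to a covering problem, analyze that problem, and derive the lower bounds.

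### 5.1 Upper Bounds

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Fix $Q$, $\delta$, a cost model and a regular $t$. As $\alpha\to1$, Algorithm 1 with the gradient scheme meets the budget $(Q,c_1H/\epsilon^2)$ with probability tending to one.*

*Proof.* All orders of magnitude below hold in probability. We have $\tilde t-t=O(\epsilon^{1/2})$. By continuity and finiteness, $p$ is optimal at $t$ with probability tending to one. Then $C(p,\cdot)-f$ attains its minimum, zero, at $t$. So $\ln C(p,\cdot)$ and $\ln f$ have the same value and gradient there. As $\epsilon^{1/2}=o(\epsilon^{1/4})$, we get $\tilde\gamma\to\gamma$, and the value of (2) at $\tilde\gamma$ tends to $H$.

Hence every $n_i$ is of order $\epsilon^{-2}$, and $\hat t-t=O(\epsilon)$. The cells are bounded, so a Taylor expansion of kl gives
$$s_i=\hat t_i+\sigma_iZ_i(s)/\sqrt{n_i}+o(\epsilon)$$
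uniformly over all regions. The corners $lb$ and $ub$ of each region are thus within $O(\epsilon)$ of $t$. By Lemma 3,
$$\ln C(p,ub)-\ln f(lb)=g\cdot(ub-lb)+o(\epsilon)\le\epsilon/2+o(\epsilon).$$
All tests pass. The run makes at most $Q$ calls and takes $\sum_i\nu_i/\epsilon^2+O(m/\epsilon)$ samples. ∎

For the second regime, define
$$N^*=2\,\frac{1-a}{a}\cdot\frac{m^3}{\epsilon^2}\,\ln\frac m{\ln Q}.$$

**Theorem 2.** *Fix $a,\alpha,\delta$ and $\kappa>0$. Let $m\to\infty$ with $\ln Q=o(m)$. Algorithm 1 with the uniform scheme meets the budget $(Q,(1+2\kappa)N^*)$ with probability tending to one, uniformly over $t\in[a,1)^m$ and over cost models with growth exponent 1.*

*Proof.* We have $z^2\sim2\ln(m/\ln Q)\to\infty$, so it suffices to show that all tests pass. By Hoeffding's inequality we may assume $\hat t_i\ge a-o(1)$ for all $i$.

Let $s$ be a point of a region or the lower corner of one. Each of its scores is $O(\sqrt m)$, so Pinsker's inequality gives $|s_i-\hat t_i|=o(1)$. From $\mathrm{kl}(x,y)=\int_x^y\frac{v-x}{v(1-v)}\,dv$ we obtain
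$$\Big|\ln\frac{s_i}{\hat t_i}\Big|\le|Z_i(s)|\sqrt{\frac{(1-a)/a+o(1)}{n_i}}\le\frac{(1+o(1))\,\epsilon\,|Z_i(s)|}{\sqrt{1+\kappa}\;mz}.$$
For a point of a region, the ball constraint gives $\sum_i|Z_i(s)|=O(m)$. For its lower corner, the box constraint gives $\sum_i|Z_i(lb)|\le mz+4hm$, where $h=O(1)$. Since $C(p,\hat t)=f(\hat t)$, growth exponent 1 yields
$$\ln\frac{C(p,s)}{f(lb)}\le\sum_i\Big|\ln\frac{s_i}{\hat t_i}\Big|+\sum_i\Big|\ln\frac{lb_i}{\hat t_i}\Big|\le\frac{(1+o(1))\,\epsilon}{\sqrt{1+\kappa}}<\epsilon.\qquad∎$$

### 5.2 From Optimizer Calls to Gaussian Covers

The next lemma shows that every generic algorithm implicitly finds the lower corner of a cube test.

**Lemma 4.** *Fix a cost model and $t$.*

1. *Suppose that an algorithm is correct on the model obtained by appending a plan $p'$ with $C(p',t)<f(t)/\alpha$. On the original model, with probability at least $\delta$, it makes a call at some $q$ with $C(p',q)<f(q)$.*
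2. *With probability at least $\delta$, a generic algorithm makes a call at some $q\preceq t$ with $f(q)\ge f(t)/\alpha$.*

*Proof.* Run the algorithm on both models with the same samples and random choices. If the original run makes no call as in part 1, the two runs coincide. They return an original plan, which is not $\alpha$-optimal in the extended model. This has probability at most $\eta$.

For part 2, apply part 1 separately to each of the plans
$$C(p_j,s)=\Big(1-\frac1j\Big)\frac{f(t)}\alpha+j\sum_i\max(0,s_i-t_i),\qquad j\ge2.$$
The sets $\{q:C(p_j,q)<f(q)\}$ decrease to $\{q\preceq t:f(q)\ge f(t)/\alpha\}$. So with probability at least $\delta$, each of them contains a call. A run makes finitely many calls, so one call lies in all of them. ∎

These appended plans have piecewise linear costs. They resemble plans that are cheap until one of $m$ buffers overflows.

We now draw $t$ at random. Given $t^0\in(0,1)^m$ and $n_0>0$, let $\pi$ be the product of the distributions $\mathrm{Beta}(n_0t_i^0,n_0(1-t_i^0))$. In the next lemma, $\sigma_i^2=t_i^0(1-t_i^0)$.

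**Lemma 5.** *For every $\eta$ and $\zeta\in(0,1]$ there is a $\xi>0$ with the following property. Let $\sum_i1/(n_0\sigma_i^2)\le\xi$, let $K\subseteq\mathbb R^m$ be closed, and draw $t$ from $\pi$. Suppose that an adaptive sampling procedure outputs a list of points such that*

- *(i) with probability at least $0.45$, it takes at most $N$ samples and lists at most $Q$ points;*
- *(ii) with probability at least $1-1.1\eta$, we have $t\in q+K$ for a listed $q$.*

*Then there are variances $V_i>0$ with*
$$\sum_i\sigma_i^2/V_i\le(1+\zeta)\big(N+m(n_0+1)\big)$$
*such that some union of $Q$ translates of $K$ has probability at least $1-3\eta$ under $\mathcal N(0,\operatorname{diag}V)$.*

*Proof.* Condition on the full transcript, including the random choices. The likelihood factors over the predicates, whatever the sampling and stopping rules. So the posterior is a product of distributions $\mathrm{Beta}(A_i,B_i)$ with
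$$A_i+B_i=n_0+n_i,\qquad 1/A_i+1/B_i\le1/(n_0\sigma_i^2),$$
where $n_i$ counts the samples of predicate $i$. Denote their means by $\mu_i$. Their variances are $V_i=\mu_i(1-\mu_i)/(n_0+n_i+1)$.

We use the Gaussian logarithmic Sobolev inequality [17] in the following form. A density $\varphi$ with variance $V$ and Fisher information $J=\int\varphi'^2/\varphi$ has relative entropy at most $(VJ-1)/2$ with respect to the Gaussian of the same mean and variance. For $\mathrm{Beta}(A,B)$ with $A,B\ge4$ and $S=A+B$,
$$V=\frac{AB}{S^2(S+1)},\qquad J=\frac{(S-1)(S-2)(S-4)}{(A-2)(B-2)}.$$
Hence $VJ-1=O(1/A+1/B)$. Summing over $i$ and using Pinsker's inequality, every posterior is within total variation distance $O(\sqrt\xi)$ of $\mathcal N(\mu,\operatorname{diag}V)$. Choose $\xi$ so that this distance is at most $\eta/4$.

Since $\mu_i$ is a conditional expectation of $t_i$, we have $\mathbb E(\mu_i-t_i^0)^2\le\sigma_i^2/n_0$. By Chebyshev's inequality, $|\mu_i-t_i^0|\le\zeta\sigma_i^2/2$ holds for all $i$ except with probability $4\xi/\zeta^2$. We make this at most $0.05$. When these bounds hold, $\mu_i(1-\mu_i)\ge\sigma_i^2/(1+\zeta)$.

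The transcripts that satisfy these bounds and the event in (i) have probability at least $0.4$. For one of them, the event in (ii) fails with posterior probability at most $1.1\eta/0.4=2.75\eta$. Replace its posterior by the Gaussian and shift by $-\mu$. ∎

We will apply Lemma 5 to an algorithm running on a fixed cost model, with its call points as the list. This is legitimate because the answers of a fixed optimizer carry no information about $t$.

### 5.3 Bounds for Gaussian Covers

We consider sets of the form $\{y:\sum_i\phi(y_i)\le1\}$. The *simplex* $\Delta$ has $\phi(y)=y$ for $y\ge0$ and $\phi(y)=\infty$ otherwise. The *$\ell_1$ ball* has $\phi(y)=|y|$. For a real random variable $Y$ and $v>0$, define
$$I_Y(v)=-\ln\sup_{y\in\mathbb R}\mathbb E\,e^{-v\phi(Y-y)}.$$
This function is nonnegative and nondecreasing. Below, $G,G_1,G_2,\dots$ are independent standard Gaussians with distribution function $\Phi$.

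**Lemma 6.** *Let $Y_i$ be independent and $\tau_i>0$. If a union of $Q$ translates of the set contains $(\tau_iY_i)_i$ with probability at least $1/4$, then*
$$\sum_iI_{Y_i}(\theta\tau_i)\le\theta+\ln(4Q)\qquad\text{for all }\theta>0.\tag{4}$$
*Moreover:*

- *(a) For both sets, $I_G(v)\ge\ln v$.*
- *(b) For the simplex, $I_G(v)\ge\min(\Phi(-z),\,vz-v^2/2)$ for every $z>0$.*
- *(c) For the simplex, if $Y=-1$ with probability $\omega\le1/4$ and $Y=0$ otherwise, then $I_Y(4\omega)\ge\omega$.*
- *(d) For the $\ell_1$ ball, $I_G(v)\ge v/5$ for $v\le1$.*

*Proof.* The indicator of the translate by $q$ is at most $e^\theta\prod_ie^{-\theta\phi(y_i-q_i)}$. Taking expectations and summing over the translates gives (4).

For (a), the Gaussian density is at most $0.4$, so the expectation is at most $0.8/v$.

For (b), the expectation is at most $1-\Phi(-z)$ if $y\ge-z$. Otherwise it is at most $\mathbb Ee^{-v(G+z)}=e^{-vz+v^2/2}$.

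For (c), the supremum is $\max(1-\omega,\ \omega+(1-\omega)e^{-4\omega})$. This equals $1-\omega$, because $e^{-4\omega}\le1-2\omega$.

For (d), we have $\Pr(|G-y|\ge1/2)\ge0.6$ and $1-e^{-v/2}\ge v/3$. So the expectation is at most $1-v/5$. ∎

The next lemma is the core of the lower bound. It handles all allocations of samples to predicates at once. Its coordinates are the indices with $\gamma_i>0$.

**Lemma 7.** *There is an absolute constant $c>0$ with the following property. Let $T=\sum_i\gamma_i^2/\tau_i^2$. If a union of $Q$ translates of the simplex contains $(\tau_iG_i)_i$ with probability at least $1-3\eta$, then $T\ge cH$. If this holds for the $\ell_1$ ball, then $T\ge c\lambda^3k^3$.*

*Proof.* Let $u_0\le1/50$ be a sufficiently small absolute constant. Call $i$ *large* if $u_i\ge u_0$, and *small* otherwise. We consider three settings.

| Setting | Set | $Y_i$, large $i$ | $Y_i$, small $i$ | $b_i$ |
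|---|---|---|---|---|
| 1 | simplex | Gaussian | Gaussian | $u_i\ell_i^{1/3}$ |
| 2 | simplex | Gaussian | as in (c), with $\omega=10u_i$ | $u_i$ |
| 3 | $\ell_1$ ball | Gaussian | Gaussian | $u_i$ |

We claim that, for a large absolute constant $A$, each setting satisfies
$$I_{Y_i}(v)+\frac{Ax_i^3}{v^2}\ge\frac32\ln(1+x_i)+7b_i\qquad\text{for all }v>0.\tag{5}$$

For large $i$, use (a) and $y\ge\frac12\ln y$. The left side is at least
$$\tfrac12\ln(Ax_i^3)\ge\tfrac32\ln(1+x_i)+\tfrac12\ln(Au_0^3).$$
Since $b_i\le1$, it suffices that $Au_0^3\ge e^{14}$.

For small $i$, we have $u_i\le x_i\le2u_i$, so the right side is at most $10b_i$. Put $v_i=50\sqrt{u_i^3/b_i}\le1$. If $v\le v_i$, then $Ax_i^3/v^2\ge Ab_i/2500\ge10b_i$. For $v>v_i$, it suffices to show $I_{Y_i}(v_i)\ge10b_i$. In settings 2 and 3, this follows from (c) and (d). In setting 1, use (b) with $z=\sqrt{\ell_i}$. Then $v_iz-v_i^2/2\ge v_iz/2=25b_i$. Also $\Phi(-z)=\Omega(\sqrt{u_i/\ell_i})$, which exceeds $10b_i$ if $u_0$ is small enough. This proves (5).

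Suppose that, in one of the settings, $Q$ translates contain $(\tau_iY_i)_i$ with probability at least $1/4$. Take $\theta=\sum_ib_i>1/3$, sum (5) at $v=\theta\tau_i$, and apply (4). By the definition of $\lambda$,
$$\theta+\ln(4Q)+\frac{AT}{\lambda^3\theta^2}\ge\ln Q+7\theta.$$
As $\ln4\le5\theta$, we obtain
$$T\ge\lambda^3\Big(\sum_ib_i\Big)^3\Big/A.\tag{6}$$
Setting 3 gives the claim for the $\ell_1$ ball. Setting 1 gives $T\ge\lambda^3\Lambda^3/A$ for the simplex. This suffices if $L<8$, because then $k^2L\le24\Lambda^3$.

Now let $L\ge8$, and write $\mathbf G=(G_i)_i$. Let $U$ be the set of vectors $y$ for which $(\tau_iy_i)_i$ is covered. For a fixed shift $y$ with $\|y\|_2^2\le L/2$, a change of measure and Cauchy–Schwarz give
$$\Pr(\mathbf G+y\notin U)\le\sqrt{3\eta}\;e^{\|y\|_2^2/2}\le\sqrt3\,e^{-L/4}\le1/4.$$
Draw $Y$ as in setting 2, independently of $\mathbf G$. Then $\mathbb E\|Y\|_2^2\le k/u_0$. With $\rho^2=u_0L/(4k)$, Markov's inequality gives $\|\rho Y\|_2^2\le L/2$ with probability at least $1/2$. Hence $\Pr(\mathbf G+\rho Y\in U)\ge3/8$.

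Fix a value of $\mathbf G$ for which this bound holds conditionally. It yields $Q$ translates of the simplex that contain $(\rho\tau_iY_i)_i$ with probability at least $3/8$. Applying (6) to the scales $\rho\tau_i$ gives $T/\rho^2\ge\lambda^3k^3/A$, that is, $T\ge u_0\lambda^3k^2L/(4A)$. Together with the bound from setting 1, this proves $T\ge cH$. ∎

### 5.4 Lower Bounds

An algorithm can be tuned to one particular selectivity vector. We therefore allow an exceptional set of vectors, of Lebesgue measure zero. No cost model is excepted.

**Theorem 3.** *There is an absolute constant $c_2>0$ with the following property. Fix $Q$, $\delta$, a generic algorithm, a cost model, and a sequence $\alpha_j\downarrow1$. For almost every regular $t$, there are infinitely many $j$ for which the algorithm, run with $\alpha_j$, meets the budget $(Q,c_2H/\ln^2\alpha_j)$ with probability less than $1/2$.*

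*Proof.* Suppose not. Then there are an index $j_0$ and a set $E$ of regular vectors, of positive measure, on which the budget is met with probability at least $1/2$ for all $j\ge j_0$. By Lusin's theorem, we may assume that the restriction of $g$ to $E$ is continuous. Let $t^0\in E$ be a Lebesgue density point, with gradient $g^0$ and value $H^0$. After intersecting $E$ with a small ball around $t^0$, we have $g\succeq g^0/2$ and $H\le2H^0$ on $E$.

The proof of Lemma 5 shows that, as $n_0\to\infty$, the prior $\pi$ approaches $\mathcal N(t^0,\operatorname{diag}(\sigma_i^2)/(n_0+1))$ in total variation. Since $t^0$ is a density point, $\pi(E)\to1$. Fix $n_0$ such that $\pi(E)\ge1-\eta/20$ and Lemma 5 applies with $\zeta=1$. Write $\epsilon=\ln\alpha_j$. Condition (i) then holds with $N=2c_2H^0/\epsilon^2$.

Let $P=\{i:g_i^0>0\}$ and
$$K=\{y:\ y_i\ge0\text{ for }i\in P,\ \ g^0\cdot y\le4\epsilon\}.$$
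Fix $t\in E$. We claim that, for large $j$, every $q\preceq t$ with $f(q)\ge f(t)/\alpha_j$ satisfies $t-q\in K$. Otherwise, take $y=t-q$, set its coordinates outside $P$ to zero, and scale it down until $g^0\cdot y=4\epsilon$. Then $\|y\|=O(\epsilon)$ and $q\preceq t-y$. Monotonicity and differentiability at $t$ give
$$\epsilon\ge\ln f(t)-\ln f(t-y)\ge2\epsilon-o(\epsilon),$$
where the error term is uniform in $q$. This is impossible for large $j$.

By Lemma 4 and Fatou's lemma, the event in (ii) fails with probability at most $\eta+\eta/20+o(1)$. So (ii) holds for large $j$. Take the variances from Lemma 5 and put $\tau_i=g_i^0\sqrt{V_i}/(4\epsilon)$ for $i\in P$. Lemma 7 yields
$$cH^0\le16\epsilon^2\sum_{i\in P}\frac{\sigma_i^2}{V_i}\le32\epsilon^2\big(N+m(n_0+1)\big)=64c_2H^0+o(1).$$
This is a contradiction for $c_2=c/65$. ∎

The plans appended in Lemma 4 are steep. Forbidding steep plans removes only logarithmic factors from the bound.

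**Theorem 4.** *Let the cost model have growth exponent $\beta$, and require the algorithm to be correct only on cost models with growth exponent $\beta$. The conclusion of Theorem 3 holds with $\lambda^3k^3$ in place of $H$, for almost every regular $t$ with $t_ig_i\le\beta/2$ for all $i$.*

*Proof.* Put $W(s)=\prod_i\max(1,s_i/t_i)^\beta$ and $F=f/W$. Plans with cost $(1-1/j)f(t)W(s)/\alpha$ have growth exponent $\beta$. Using them in the proof of Lemma 4 shows that, with probability at least $\delta$, some call $q$ satisfies $F(q)\ge F(t)/\alpha$.

Moving a coordinate toward $t_i$ cannot decrease $F$. Below $t_i$ this follows from monotonicity, and above $t_i$ from the growth bound. Moreover, $\beta/t_i-g_i\ge g_i$ gives
$$\ln F(t)-\ln F(t-y)\ge\sum_ig_i|y_i|-o(\|y\|).$$
The proof of Theorem 3 now applies with $F$ in place of $f$ in the scaling argument, with $K=\{y:\sum_ig_i^0|y_i|\le4\epsilon\}$, and with the $\ell_1$ case of Lemma 7. ∎

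By Jensen's inequality, $\Lambda^3\le k^3\ln(em/k)$. Hence $H=O(\lambda^3k^3(\ln m+L))$, and the promise saves at most a factor $O(\ln m+L)$.

We finally match the constant in Theorem 2. We use the cost function on which MSA is tight.

**Theorem 5.** *Fix $a,\alpha,\delta$ and $0<\kappa<1-a$. Let $m\to\infty$ with $\ln Q=o(m)$. Consider an algorithm that is correct on all cost models satisfying MSA. Run it on such a model with $f(s)=\prod_is_i$, for instance on a single plan of that cost. For all large $m$, there is a $t\in[a,a+\kappa]^m$ at which it meets the budget $(Q,(1-\kappa)N^*)$ with probability less than $1/2$.*

*Proof.* Suppose that this fails for infinitely many $m$, and put $N=(1-\kappa)N^*$. Fix a small $\zeta\in(0,\kappa/2]$. Use the prior with $t_i^0=a+\zeta$ and $n_0=m^2$. By Chebyshev's inequality, $t\in[a,a+2\zeta]^m$ with probability $1-o(1)$.

For such a $t$, let $\rho(s)=\max(1,\max_is_i/t_i)$. A plan with cost $e^{-(1+\zeta)\epsilon}f(t)\rho(s)^m$ satisfies MSA. By part 1 of Lemma 4, with probability at least $\delta$ some call $q$ has
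$$f\big(q/\rho(q)\big)>e^{-(1+\zeta)\epsilon}f(t).$$
Here $q/\rho(q)\preceq t$ and $1\le\rho(q)\le1/a$.

The factor $\rho(q)$ depends on $t$, so we discretize it. For each call $q$, list the points $qe^{-j\zeta\epsilon/m}$ with $0\le j\le\lceil m\ln(1/a)/(\zeta\epsilon)\rceil$. Then $Q$ calls give $Q'=O(mQ)$ points. With probability at least $\delta$, a listed point $q'\preceq t$ has $\sum_i\ln(t_i/q_i')\le(1+2\zeta)\epsilon$. Since $\ln(t_i/q'_i)\ge(t_i-q'_i)/t_i$, this implies
$$t\in q'+r\Delta,\qquad r=(a+2\zeta)(1+2\zeta)\epsilon.$$

Lemma 5 applies for large $m$. Put $\tau_i=\sqrt{V_i}/r$ and $\sigma^2=(a+\zeta)(1-a-\zeta)$. Then $Q'$ translates of $\Delta$ contain $(\tau_iG_i)_i$ with probability at least $1-3\eta$, and
$$\frac{\sigma^2}{r^2}\sum_i\tau_i^{-2}\le(1+\zeta)\big(N+m(m^2+1)\big).\tag{7}$$

Let $M=\ln(4Q')=\ln Q+\ln m+O(1)$. Distinguishing the cases $Q\ge m$ and $Q<m$ shows that $\ln(m/M)\sim\ln(m/\ln Q)\to\infty$. Choose
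$$\theta=M/\zeta,\qquad z^2=2(1-\zeta)\ln(m/M),\qquad\omega=\Phi(-z).$$
Since $\omega=\Omega(e^{-z^2/2}/z)$, we have $\theta/\omega=o(m)$. Inequality (4) gives $\sum_iI_G(\theta\tau_i)\le(1+\zeta)\theta$. By Lemma 6(b) and monotonicity,
$$I_G(v)\ge(1-o(1))\min(vz,\omega)$$
uniformly in $v$.

Consequently, only $o(m)$ indices have $\theta\tau_iz>\omega$. The remaining $m-o(m)$ indices satisfy $\sum\tau_i\le(1+\zeta+o(1))/z$. By convexity,
$$\sum_i\tau_i^{-2}\ge(1-o(1))\frac{m^3z^2}{(1+\zeta)^2}.$$
Substituting into (7) and using $m^3=o(N^*)$ gives $N\ge(1-O(\zeta)-o(1))N^*$, with a constant that depends only on $a$. For small $\zeta$, this contradicts $N=(1-\kappa)N^*$. ∎

## 6. Evaluation on Examples

We evaluate the bounds analytically. We ran no experiments, and the constant in Theorem 1 has not been tuned for practical use.

**The original bound.** In the regime of Theorems 2 and 5,
$$\frac{N^*}{N_{\rm TK}}\sim a(1-a)\,\frac{\ln(m/\ln Q)}{\ln m}.$$
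For $a=1/2$, two calls achieve a quarter of the original bound, and polynomially many calls achieve no more. A further halving requires $\exp(m^{1/2-o(1)})$ calls. In particular, the factor $\ln m$ in (1) cannot be removed by a sharper confidence calculation.

**Equally sensitive predicates.** Suppose that $r$ predicates share the value $\gamma_i=\gamma_1>0$ and the others have $\gamma_i=0$. With $u=1-Q^{-2/(3r)}$, formula (2) becomes
$$H=r^3\gamma_1^2\,Q^{-2/r}\Big(\ln\frac eu+\frac L{ru}\Big).$$
For $r=1$ this is $\Theta(\gamma_1^2L/Q^2)$, so calls replace samples very effectively. For $\ln Q\le r$ it is
$$\Theta\Big(r^3\gamma_1^2\Big(\ln\frac{er}{\ln Q}+\frac L{\ln Q}\Big)\Big).$$
In that range, calls reduce the price of high confidence but leave the factor $r^3$ intact.

**A pipeline of filters.** Take $f(s)=1+s_1+s_1s_2+\dots+s_1\cdots s_m$, with all selectivities within a factor $1+1/m$ of $1/e$. Then $\gamma_i=\Theta(e^{-i})$. Let $\ln Q\le m^2/2$ and write $\lambda=e^{-2j/3}$. The definition of $\lambda$ gives $j=\sqrt{2\ln Q}+O(1)$, and both $k$ and $\Lambda$ are $\Theta(\sqrt{\ln Q})$. For fixed $\delta$,
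$$H=\Theta\big((\ln Q)^{3/2}\,e^{-2\sqrt{2\ln Q}}\big),$$
independently of $m$.

**A single plan.** Formula (2) does not involve the gap between the best and the second-best plan. If there is only one plan, an algorithm that knows this needs no samples. A generic algorithm is still subject to Theorem 3.

## 7. Conclusion

We determined the tradeoff between samples and optimizer calls for generic PAO algorithms in two limits. As $\alpha\to1$, unions of near-optimality cubes are optimal up to an absolute constant, on every cost model and at almost every regular vector. As $m\to\infty$, with linear cost growth and subexponentially many calls, we found the exact worst-case constant. The tradeoff for an individual query at fixed $\alpha$ remains open.
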